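\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}{Note}

\newcommand{\qz}{\ensuremath{\mathcal{Q}_0}}
\newcommand{\qu}{\ensuremath{\mathcal{Q}^{\mathrm{u}}_0}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\when}{\mathrel{\mathsf{when}}}
\newcommand{\res}{\mathbin{\upharpoonright}}
\newcommand{\df}{{\downarrow}}
\newcommand{\Neg}{{\sim}}
\newcommand{\noteend}{\hfill$\blacksquare$}

\title{The Primitive Constants of\\ Andrews' Type Theory with Undefinedness}
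\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farmer's logic {\qu} adds undefined terms to Andrews' type theory {\qz}.
It has a primitive equality constant at every type and a primitive
definite description constant at every type except that of truth values.
Call a set of these constants a \emph{basis} if it defines all of them.
We show that the description constants alone form a basis, and that so do
the equality constants with one description constant, but that no basis
is finite or minimal. We classify the bases that contain every equality
constant and the bases that use only pure types. For an arbitrary set of
logical constants we bound the types at which it can define equality and
quantification. The bound is exact once a finite first-order core and a
pairing function on an infinite domain of individuals are supplied.
\end{abstract}

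\section{Introduction}

Church's type theory~\cite{Church40} was first stated with negation,
disjunction, quantifiers, and description operators as its primitives.
Henkin~\cite{Henkin63}, following related discoveries of Tarski and Quine,
obtained the connectives and quantifiers from equality. Andrews' system
{\qz}~\cite{Andrews02} accordingly has equality at every type and one
further constant, a description operator for individuals. A scheme due to
Church defines description operators at the higher types.

Farmer's system {\qu}~\cite{Farmer08} allows functions to be partial and
terms to be undefined. One cost of the change appears to be a longer list
of primitives. Note~1 of~\cite{Farmer08}, which reappears
in~\cite{Farmer14}, observes that Church's scheme no longer works and
concludes that the description constants, or \emph{iota constants}, have
to be primitive. Thus {\qu} has two infinite families of logical
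constants.

The aim of this paper is to find out how far that list can be shortened.
A \emph{basis} is a set of logical constants from which all the others can
be defined. The \emph{pure types} are $\tau_0=\imath$ and
$\tau_{n+1}=o\tau_n$: individuals, sets of individuals, and so on. We
prove the following.

\begin{enumerate}

\item Equality can be eliminated. The iota constants by themselves form a
basis, so definite description yields every connective, quantifier, and
identity relation (Theorem~\ref{thm:description}).

\item If all the equality constants are kept, one iota constant is enough,
although it cannot be the one used in {\qz}. We determine exactly which
sets of iota constants will do (Theorem~\ref{thm:equality}).

\item Every set of logical constants has a \emph{height}, which can be read
off from its types, and every basis has infinite height. Given a finite
first-order core and a pairing function on an infinite domain of
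individuals, the height determines exactly which equalities and
quantifiers are definable (Theorem~\ref{thm:height}). Pairing is not needed
at the pure types, but it cannot be omitted in general
(Proposition~\ref{prop:pairing}).

\item Among the sets of constants indexed by pure types, the bases are
characterized, with no auxiliary assumptions, by three conditions on the
indices (Theorem~\ref{thm:pure}). The main one is that there be infinitely
many equality constants or infinitely many pairs of iota constants at
\emph{consecutive} types.

\item No basis is finite, and every basis properly contains another
(Theorem~\ref{thm:redundancy}). So the primitives of {\qu} cannot be made
independent by discarding some of them.

\end{enumerate}

For example, the iota constants at $\tau_0$ and at all the types
$\tau_{2^j}$ and $\tau_{2^j+1}$ define everything. Those at
$\tau_0,\tau_2,\tau_4,\dots$ do not define quantification over sets of
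individuals, even with the help of first-order logic.

The closest earlier work that we know concerns total functions.
Andrews~\cite{Andrews72} proved independence results for the axioms of
description and choice. Brown~\cite{Brown04} studied the fragments of
Church's type theory obtained by restricting the logical constants
available for comprehension, and proved that some restrictions lose
theorems and others do not. Fuenmayor~\cite{Fuenmayor26} gives a recent
account of equality and disequality as primitives. Hilbert's
$\varepsilon$-operator defines the quantifiers~\cite{HilbertBernays39}, but
it does so by choosing from every nonempty set, whereas an iota constant
responds only to singletons. Longley's theorem that the recursion hierarchy
of PCF is strict~\cite{Longley16} is a lower bound of a similar kind for a
different family of constants. We have not found results 1--5 in the
literature. Standard techniques are credited where they are used.

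Section~\ref{sec:syntax} recalls {\qu}, and section~\ref{sec:definitions}
defines bases and height. Section~\ref{sec:upper} constructs definitions,
and section~\ref{sec:lower} proves the lower bound. The two are combined in
section~\ref{sec:bases}. Section~\ref{sec:conclusion} concludes.

\section{Syntax and Semantics}\label{sec:syntax}

The \emph{types} are $\imath$ (individuals), $o$ (truth values), and the
\emph{function types} $(\alpha\beta)$, for functions from $\beta$ to
$\alpha$. \emph{Wffs} are built from typed variables and constants by
application $[A_{\alpha\beta}B_\beta]$ and abstraction
$[\lambda x_\beta A_\alpha]$. Types and applications associate to the left.
A \emph{formula} is a wff of type $o$. The \emph{logical constants} are
\[
\Q^\alpha \text{ of type } o\alpha\alpha
\qquad\text{and}\qquad
\iota^\alpha \text{ of type } \alpha(o\alpha)\quad(\alpha\neq o).
\]
We call $\alpha$ the \emph{index} of the constant. There are no nonlogical
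constants except where we introduce them.

A \emph{general model} has a nonempty domain $\sD_\alpha$ for each type.
$\sD_o$ consists of the two truth values. $\sD_{o\beta}$ is a set of total
functions, which we identify with subsets of $\sD_\beta$. For
$\alpha\neq o$, $\sD_{\alpha\beta}$ is a set of partial (possibly total)
functions. Wffs are evaluated as follows.

\begin{enumerate}
\item $\Q^\alpha$ denotes identity. In particular, $\sD_{o\alpha}$ contains
every singleton. $\iota^\alpha$ denotes the function that sends each
singleton to its member and is undefined elsewhere.
\item Variables, constants, and abstractions are always defined. The
function described by an abstraction is required to lie in the appropriate
domain.
\item $AB$ has the usual value if $A$ and $B$ are defined and the function
is defined at the argument. Otherwise $AB$ is false if its type is $o$ and
undefined if not.
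\end{enumerate}

The \emph{standard model} $\sS_k$, where $2\le k\le\omega$, has $k$
individuals and all permitted functions at every type. Our metatheory is
ZFC.

We write $A\equiv B$, and say that $A$ and $B$ are \emph{equivalent}, if in
every general model and under every assignment they have the same value or
are both undefined. This relation is a congruence. Farmer~\cite{Farmer08}
proves that a formula is derivable from a set of sentences iff it is valid
in all general models of that set. Each definition given below is therefore
also a provable equation.

\section{Definitions and Abbreviations}\label{sec:definitions}

Let $\sB$ be a set of closed wffs that are defined in every general model.
A \emph{$\sB$-wff} is built from variables and members of $\sB$ by
application and abstraction. $\sB$ \emph{defines} a closed wff $C$ if $C$ is
equivalent to a closed $\sB$-wff. Definability is transitive. A
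\emph{basis} is a set of logical constants that defines every logical
constant.

The \emph{pairing theory} $\sP$ has nonlogical constants $0_\imath$,
$1_\imath$, and $\mathsf{pair}_{\imath\imath\imath}$. Its axioms say that
$0\neq1$ and that $\mathsf{pair}$ is a total injective function of two
arguments. We add the words \emph{over $\sP$} when these constants may be
used and only general models of $\sP$ are considered. $\sS_\omega$ can be
expanded to such a model.

We take $T$, $F$, $\Neg$, and $\wedge$ from~\cite{Farmer08}. They are
closed wffs built from equality constants whose indices do not contain
$\imath$. The other connectives are obtained from them. In the following
table $y$ is a fresh variable.
\[
\begin{array}{lll}
A_\alpha=B_\alpha &\text{abbreviates}& \Q^\alpha AB\\
\I x_\alpha A_o &\text{abbreviates}& \iota^\alpha[\lambda xA]\\
A\res B &\text{abbreviates}& [\lambda yA]B\\
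A\df &\text{abbreviates}& T\res A\\
\Sigma^\alpha &\text{abbreviates}& \lambda p_{o\alpha}\,\Neg[p=\lambda x_\alpha F]\\
\exists x_\alpha A_o &\text{abbreviates}& \Sigma^\alpha[\lambda xA]\\
\forall x_\alpha A_o &\text{abbreviates}& \Neg\exists x\Neg A\\
\G &\text{abbreviates}& \lambda x_o\,\I f_{oo}[x\wedge f=\lambda y_oy]\\
A\when P_o &\text{abbreviates}& A\res\G P
\end{array}
\]
Let $\bot_o$ be $F$, let $\bot_\imath$ be $\I x_\imath F$, and let
$\bot_{\gamma\beta}$ be $[\lambda y_\beta\bot_\gamma]\when F$. Then
$\bot_\alpha$ is undefined for $\alpha\neq o$. The wff $A\res B$ behaves as
$A$ if $B$ is defined and as $\bot$ otherwise, so $A\df$ says that $A$ is
defined. The wff $\G P$ is defined exactly when $P$ is true.

The \emph{core} is the finite set
\[
\sC=\{T,\ \Neg,\ \wedge,\ \Q^\imath,\ \Sigma^\imath,\ \iota^\imath,\ \G\}.
\]
It provides first-order logic with descriptions and the $\when$
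construction.

The \emph{rank} of a type is given by
\[
r(o)=-\infty,\qquad r(\imath)=0,\qquad
r(\gamma\beta)=\max(r(\gamma),\,r(\beta)+1).
\]
The rank of a wff is that of its type. We have $r(\tau_n)=n$. By induction
on $\alpha$, the domain $\sD_\alpha$ of $\sS_\omega$ is finite if
$r(\alpha)=-\infty$ and has cardinality $\beth_{r(\alpha)}$ otherwise. A
type $\gamma\beta$ is \emph{steep} if $r(\gamma)>r(\beta)+1$. No pure type
is steep.

For a set $\sB$ of logical constants put
\[
E=\{r(\alpha)\mid\Q^\alpha\in\sB\},\qquad
I=\{r(\alpha)\mid\iota^\alpha\in\sB\}.
\]
An integer $n\ge1$ is \emph{reached} by $\sB$ if at least one of the
following holds:
\begin{itemize}
\item[(H1)] $n+1\in E$.
\item[(H2)] $n\in I$, and either $n=1$ or $n\in E$.
\item[(H3)] $n\in I$ and $n-1\in I$.
\item[(H4)] $\iota^\alpha\in\sB$ for some steep $\alpha$ of rank $n$.
\end{itemize}
The \emph{height} of $\sB$ is the supremum of the reached integers, or $0$
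if there are none. It is infinite iff $E$ is infinite, or $I$ contains
infinitely many pairs of consecutive integers, or $\sB$ contains iota
constants with steep indices of unbounded rank.

\section{Some Definability Results}\label{sec:upper}

\begin{theorem}[Description Theorem]\label{thm:description}
For $\alpha\neq o$,
\[
\Q^\alpha\equiv\lambda x_\alpha\,\I q_{o\alpha}[\,qx\res\iota^\alpha q\,].
\]
Hence $\{\iota^\alpha,\iota^{o\alpha}\}$ defines $\Q^\alpha$. The set of all
iota constants is a basis.
\end{theorem}

\begin{proof}
The formula $qx\res\iota^\alpha q$ is true iff $q$ is a singleton and
contains $x$. Exactly one $q\in\sD_{o\alpha}$ has this property, namely
$\{x\}$. For the remaining index,
$\Q^o\equiv\lambda x\lambda y\,\Q^{oo}[\lambda z_ox][\lambda z_oy]$.
\end{proof}

The next lemma is Church's scheme~\cite{Church40} with a definedness test
inserted at each function type.

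\begin{lemma}[Extraction Lemma]\label{lem:extraction}
Let $P_o$ and $A_\gamma$ be $\sB$-wffs and let $x_\alpha$ be a variable.
There is a $(\sB\cup\sC\cup\{\Sigma^\alpha\})$-wff $\val(x,P,A)$, whose free
variables are among those of $P$ and $A$ other than $x$, with the following
property. Suppose that, in a given model and assignment, some value of $x$
satisfies $P$. If all such values give $A$ the same value, then
$\val(x,P,A)$ has that value. If they all leave $A$ undefined, then
$\val(x,P,A)$ is undefined.
\end{lemma}

\begin{proof}
With $y$ fresh, let $\val(x,P,A)$ be
\[
\begin{array}{ll}
\exists x[P\wedge A] & \text{if }\gamma=o,\\
\I y_\imath\exists x[P\wedge y=A] & \text{if }\gamma=\imath,\\
{[\lambda y_\beta\,\val(x,P,Ay)]}\when\exists x[P\wedge A\df]
  & \text{if }\gamma=\delta\beta.
\end{array}
\]
The property follows by induction on $\gamma$.
\end{proof}

\begin{corollary}\label{cor:iota}
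$\sC\cup\{\Sigma^\alpha,\Q^\alpha\}$ defines $\iota^\alpha$ for
$\alpha\neq o$.
\end{corollary}

\begin{proof}
$\iota^\alpha\equiv\lambda p[\val(x,px,x)\when
\exists x\forall y[py\leftrightarrow y=x]]$.
\end{proof}

For the rest of this section we allow definitions to use an extra constant
$\mathsf{a}_\imath$. This is harmless in the presence of the core. Suppose a
wff without $\mathsf{a}$ is defined using $\mathsf{a}$, and let $A$ result
from the definition by replacing $\mathsf{a}$ with a fresh variable
$x_\imath$. Since $\mathsf{a}$ may denote any individual, $A$ has the
required value for every $x$. Then $\val(x,T,A)$ is a definition without
$\mathsf{a}$.

A \emph{core wff} is a closed $(\sC\cup\{\mathsf{a}\})$-wff. Each type has
a core wff that is always defined:
\[
\nil_o=F,\qquad \nil_\imath=\mathsf{a},\qquad
\nil_{\gamma\beta}=\lambda y_\beta\bot_\gamma.
\]
Let $\Z^\delta$ be $\Q^\delta\nil_\delta$, which denotes the singleton
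$\{\nil_\delta\}$.

We write $\alpha\lhd\beta$ if there are core wffs $e_{\beta\alpha}$ and
$d_{\alpha\beta}$, the \emph{encoder} and \emph{decoder}, such that $ex$ is
always defined and $d[ex]\equiv x$. Similarly,
$\alpha_1\times\alpha_2\lhd\beta$ means that there are core wffs
$e,d_1,d_2$ with $ex_1x_2$ always defined and $d_i[ex_1x_2]\equiv x_i$. The
relation $\lhd$ is reflexive and transitive. The next lemma adapts the
familiar reduction of finite types to pure types (see~\cite{Kleene59}) to
partial functions and to the limited means of the core.

\begin{lemma}[Retraction Lemma]\label{lem:retraction}
Let $\alpha$ be a type.
\begin{enumerate}
\item $\tau_n\lhd\alpha$ whenever $0\le n\le r(\alpha)$.
\item $\alpha\lhd\tau_n$ for all sufficiently large $n$.
\item Over $\sP$, $\alpha\lhd\tau_n$ whenever $n\ge\max(r(\alpha),0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note that
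\begin{equation}\label{eq:cong}
\gamma\lhd\gamma'\text{ and }\beta\lhd\beta'\text{ imply }
\gamma\beta\lhd\gamma'\beta',\text{ provided }\gamma=o\text{ or }\gamma'\neq o.
\end{equation}
Let $e,d$ and $e',d'$ witness the two hypotheses. Encode $f$ as
$\lambda y\,e[f[d'y]]$ and decode $g$ as $\lambda y\,d[g[e'y]]$. The proviso
ensures that an undefined value stays undefined.

\emph{Part 1.} $\Q^\imath$ and $\iota^\imath$ witness $\tau_0\lhd\tau_1$.
By~\eqref{eq:cong}, $\tau_n\lhd\tau_{n+1}$ for all $n$, with witnesses built
from these two constants alone. We have $\gamma\lhd\gamma\beta$ by forming
constant functions and evaluating at $\nil_\beta$. We also have
$o\beta\lhd\gamma\beta$: for $\gamma\neq o$, encode $p$ as
$\lambda y[\nil_\gamma\when py]$ and decode $f$ as $\lambda y[[fy]\df]$. Now
use induction on $\alpha$, the base types being trivial. Let
$\alpha=\gamma\beta$ have rank $n\ge0$. If $r(\gamma)=n$, then
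$\tau_n\lhd\gamma\lhd\alpha$. Otherwise $r(\beta)=n-1\ge0$, and
$\tau_n\lhd o\beta\lhd\alpha$.

\emph{Coding pairs.} Put $c=2$ for part~2 and $c=0$ for part~3. We claim
that
\[
\tau_n\times\tau_n\lhd\tau_{n+c}\qquad\text{and}\qquad
o\times\tau_n\lhd\tau_{n+c}.
\]
For $n=c=0$, use $\mathsf{pair}$, code the truth values by $0$ and $1$, and
decode by descriptions of individuals. For $n=0$ and $c=2$, code $(x,y)$ by
Kuratowski's $\{\{x\},\{x,y\}\}$, code $(F,x)$ by $\{\{x\}\}$, and code
$(T,x)$ by $\{\{x\},\emptyset\}$. These codes are formed and decoded with
quantifiers over individuals only. For the induction step let $e,d_1,d_2$
witness $o\times\tau_n\lhd\tau_{n+c}$. Code a pair $(p,q)$ of sets of type
$\tau_{n+1}$ by
\[
K=\lambda w[[d_1w\wedge p[d_2w]]\vee[\Neg[d_1w]\wedge q[d_2w]]].
\]
Then $p$ is $\lambda u\,K[eTu]$ and $q$ is $\lambda u\,K[eFu]$. The second
half of the claim follows because $o\lhd\tau_{n+1}$.

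\emph{Coding functions.} For $n\ge1$,
\begin{equation}\label{eq:fun}
\tau_n\tau_{n-1}\lhd\tau_{n+2c}.
\end{equation}
To see this, let $e,d_1,d_2$ witness
$\tau_{n-1}\times\tau_{n-1}\lhd\tau_{n-1+c}$. Given $f$, put
$D=\lambda u[[fu]\df]$ and $K=\lambda w[f[d_1w][d_2w]]$. Then $f$ is
$\lambda u[[\lambda v\,K[euv]]\when Du]$. Encode $D$ in $\tau_{n+c}$, the
type of $K$, and code the resulting pair.

\emph{Parts 2 and 3.} Use induction on $\alpha$. The base types are
immediate, since $o\lhd\tau_1$ and, over $\sP$, $o\lhd\tau_0$. For
$\alpha=\gamma\beta$, \eqref{eq:cong} and~\eqref{eq:fun} give part~2, and
they give part~3 when $n\ge1$.

There remains part~3 with $n=0$. Here $\beta$ does not contain $\imath$, and
$\alpha\lhd\imath\beta$ by~\eqref{eq:cong}. As in Henkin~\cite{Henkin63},
for every type $\beta$ without $\imath$ the core defines $\Q^\beta$, and a
fixed finite list $C_1,\dots,C_l$ of core wffs names all members of
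$\sD_\beta$. This is clear for $o$. Suppose it holds for $\delta$ and
$\varepsilon$. Then $\Sigma^\delta$ is a finite disjunction, so for
$\delta\neq o$ Corollary~\ref{cor:iota} supplies $\iota^\delta$. Every
function of type $\delta\varepsilon$ can therefore be written out by cases,
and two such functions can be compared argument by argument.

Finally, code $f_{\imath\beta}$ by the finite tuple of the truth values
$[fC_i]\df$ and the individuals $fC_i$, with $0$ in place of undefined
entries. Repeated pairing codes this tuple by an individual, and $f$ is
recovered by cases.
\end{proof}

The next two lemmas hold, with the same proofs, both as stated and
over~$\sP$.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
In the presence of the core:
\begin{enumerate}
\item If $\alpha\lhd\beta$, then $\Q^\beta$ defines $\Q^\alpha$ and
$\Sigma^\beta$ defines $\Sigma^\alpha$.
\item $\Sigma^\alpha$ and $\Q^{o\alpha}$ define each other.
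\item $\Sigma^{\tau_n}$ defines $\Q^\alpha$ if $\alpha\lhd\tau_{n+1}$. It
defines $\Sigma^\alpha$ and, for $\alpha\neq o$, $\iota^\alpha$ if
$\alpha\lhd\tau_n$.
\item $\iota^\delta$ and $\Z^\delta$ together define $\Sigma^\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~1 use $\lambda x\lambda y[ex=ey]$ and $\lambda p\,\exists y[p[dy]]$.
For part~2 use the definition of $\Sigma^\alpha$ and
$\lambda p\lambda q\forall x[px\leftrightarrow qx]$. Part~3 follows from
parts 1 and~2 and Corollary~\ref{cor:iota}. For part~4,
\begin{equation}\label{eq:exists}
\Sigma^\delta\equiv
\lambda p[\,p\,\nil_\delta\vee\Neg[[\I x[\Z^\delta x\vee px]]\df]\,],
\end{equation}
because a set $p$ that omits $\nil_\delta$ is empty iff
$p\cup\{\nil_\delta\}$ is a singleton.
\end{proof}

By part~4, an iota constant becomes a quantifier as soon as one singleton
can be defined. The next lemma lets us assume that singleton in the course
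of defining it.

\begin{lemma}[Bootstrap Lemma]\label{lem:bootstrap}
Let $\sB\supseteq\sC\cup\{\iota^\alpha,\iota^\delta\}$. Suppose that
$\sB\cup\{\Z^\delta\}$ defines both $\Q^\alpha$ and a wff $W_\alpha$, and
that $SW\equiv\Z^\delta$ for some core wff $S$. Then $\sB$ defines
$\Z^\delta$.
\end{lemma}

\begin{proof}
Replace $\Z^\delta$ by a fresh variable $s_{o\delta}$ in the definitions of
$\Q^\alpha$ and $W$, obtaining $R(s)$ and $W(s)$. Let $J$ be
\[
\I z_\alpha\Big[\big[\lambda s[\,[s\,\nil_\delta\res\iota^\delta s]
\wedge R(s)\,z\,W(s)\,]\big][Sz]\Big].
\]
The first conjunct holds iff $s$ is $\Z^\delta$. When it holds, the second
says that $z=W$. So the body of $J$ holds iff $Sz=\Z^\delta$ and $z=W$.
Since $SW\equiv\Z^\delta$, the wff $W$ is defined, and its value is the
unique solution. Hence $J\equiv W$ and $SJ\equiv\Z^\delta$.
\end{proof}

\begin{proposition}\label{prop:reached}
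Let $n$ be reached by a set $\sB$ of logical constants. Then $\sB\cup\sC$
defines $\Sigma^{\tau_n}$ over $\sP$. If all indices in $\sB$ are pure,
$\sP$ is not needed.
\end{proposition}

\begin{proof}
In either setting, an index $\alpha$ of rank $j\ge0$ satisfies
$\tau_j\lhd\alpha\lhd\tau_j$. We use this and the Transfer Lemma freely.

(H1) We obtain $\Q^{\tau_{n+1}}$ and hence $\Sigma^{\tau_n}$.

In the other cases $\sB$ contains some $\iota^\alpha$ with $r(\alpha)=n$. It
suffices to define $\Q^\alpha$, or just $\Z^\alpha$, since this gives
$\Sigma^\alpha$ and then $\Sigma^{\tau_n}$.

(H2) $\Q^{\tau_n}$ is definable, from the core if $n=1$ and from an equality
constant of $\sB$ otherwise. Hence so is $\Q^\alpha$.

(H3) Let $\iota^\delta\in\sB$ with $r(\delta)=n-1$. Then
$o\delta\lhd\tau_n\lhd\alpha$; let $e,d$ witness $o\delta\lhd\alpha$. From
$\Z^\delta$ we obtain in turn $\Sigma^\delta$, $\Sigma^{\tau_{n-1}}$, and
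$\Q^\alpha$. The Bootstrap Lemma with $W=e\Z^\delta$ and $S=d$ shows that
$\Z^\delta$ is definable. Hence so is $\Q^\alpha$.

(H4) Take $\alpha=\gamma\beta$ steep. This case arises only over $\sP$. We
have $\gamma\neq o$ and $r(o(o\beta))\le n$, so some $e,d$ witness
$o(o\beta)\lhd\alpha$. From $\Z^\alpha$ we obtain $\Sigma^{\tau_n}$, and
hence $\Q^\alpha$ and $\Sigma^\beta$. Put
\[
W=e\Sigma^\beta,\qquad
S=\lambda z_\alpha\lambda f_\alpha\,\Neg[dz[\lambda y_\beta[[fy]\df]]].
\]
Then $SWf$ says that $f$ is nowhere defined, so $SW\equiv\Z^\alpha$. Apply
the Bootstrap Lemma with $\delta=\alpha$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

A wff may contain variables of much higher rank than its constants. We
first remove them by normalization. We then show that a formula cannot
single out a function unless it is able to inspect that function at every
argument.

In this section $\I$, $=$, $\res$, and $\bot$ are treated as term
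constructors and are not unfolded. The \emph{neutral terms} $U$ and the
\emph{normal terms} $N$ are the well-typed expressions given by
\[
\begin{array}{l}
U::=x\ \mid\ UN\ \mid\ \I xN\\
N::=U\ \mid\ \bot\ \mid\ \lambda xN\ \mid\ N=N\ \mid\ N\res U,
\end{array}
\]
where $U$ is not of type $o$ in $N\res U$. We say that $U$ is in
\emph{function position} in $UN$ and in \emph{guard position} in $N\res U$.
The \emph{index} of a description is its type, and the index of an equation
is the type of its sides. The operator $\res$ is the restriction operator of
the partial lambda calculus~\cite{Moggi88}, and the next proof is an
instance of hereditary substitution~\cite{Watkins02}.

\begin{lemma}[Normal Form Lemma]\label{lem:normal}
Let $\sB$ be a set of logical constants. Every $\sB$-wff is equivalent to a
normal term, with no new free variables, in which an equation has index
$\alpha$ only if $\Q^\alpha\in\sB$ and a description has index $\alpha$ only
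if $\iota^\alpha\in\sB$.
\end{lemma}

\begin{proof}
Call an expression \emph{good} if it is equivalent to a normal term with no
new free variables and with only the permitted indices. Let $M$ and $A$
range over normal terms with permitted indices.

First, $M\res A$ is good, by induction on $A$. If $A$ has type $o$ or is an
abstraction, then $M\res A\equiv M$. Otherwise either $A$ is neutral, and
$M\res A$ is normal, or one of the following applies:
\[
M\res\bot\equiv\bot,\qquad M\res[A'\res U]\equiv[M\res A']\res U.
\]

Next we show, by induction on the length of $\beta$, that for $A$ of type
$\beta$ (i) the capture-avoiding substitution $M[A/x_\beta]$ is good and
(ii) $MA$ is good whenever it is well typed.

For (i), use a secondary induction on $M$. If $M$ is $xN_1\cdots N_k$, each
$N_i[A/x]$ is equivalent to a suitable normal term $N_i'$. The types of
these terms are shorter than $\beta$, so $AN_1'\cdots N_k'$ is good by $k$
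uses of (ii) at shorter types. If $M$ is $N\res U$, use the preceding
paragraph. In every other case, normalizing the components gives a normal
term.

For (ii), use a secondary induction on $M$. If $M$ is neutral, so is $MA$.
Otherwise use (i), the result on $\res$, and the equivalences
\[
\bot A\equiv\bot,\qquad [N\res U]A\equiv[NA]\res U,\qquad
[\lambda xN]A\equiv N[A/x]\res A.
\]
The last of these is beta-reduction when $A$ is defined, and both sides
behave as $\bot$ when it is not.

The lemma now follows by induction on $\sB$-wffs, since
$\Q^\alpha\equiv\lambda x\lambda y[x=y]$ and
$\iota^\alpha\equiv\lambda p\,\I x[px]$.
\end{proof}

\begin{lemma}[Locality Lemma]\label{lem:locality}
Let $m\ge2$, and let $N$ be a normal formula with at most $\ell$ nodes.
Suppose that its free variables and descriptions have rank at most $m$ and
that the indices of its equations have rank at most $m-1$.
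\begin{enumerate}
\item Every variable bound by $\lambda$ in $N$ has rank at most $m-2$.
\item Let $z_{\gamma\beta}$ have rank $m$. Suppose that in $\sS_k$ every
variable bound in $N$, by $\lambda$ or by $\I$, has at most $\kappa\ge1$
possible values, and that $\ell\kappa^\ell<|\sD_\beta|$. Then for every
assignment $\varphi$ into $\sS_k$ there is a $b\in\sD_\beta$ such that
altering $\varphi(z)$ at $b$ alone does not change the value of $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Descending from the root, we check that all variables in scope have rank at
most $m$, and that every subterm not in function or guard position has rank
at most $m-1$. A neutral term has rank at most that of its head, and hence
at most $m$. Its arguments therefore have rank at most $m-1$. The body of a
description has type $o$, and the sides of an equation are covered by
hypothesis. An abstraction or a term $M\res U$ is never in function or guard
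position, so it has rank at most $m-1$. The same bound then holds for $M$
and for the body of the abstraction, whose bound variable has rank at most
$m-2$. This proves part~1.

For part~2, rename the bound variables so that they differ from $z$ and from
the free variables. By the above, $z$ occurs only in subterms $zM$ and
$M\res z$, at the displayed position. Let $\Psi$ be the set of assignments
that agree with $\varphi$ except on the bound variables of $N$. Let $X$ be
the set of values taken, under members of $\Psi$, by the arguments $M$ of
subterms $zM$. Then $|X|\le\ell\kappa^\ell$, so there is a
$b\in\sD_\beta\setminus X$.

We claim that altering $z$ at $b$ affects no subterm other than $z$ itself,
under any member of $\Psi$. This follows by induction on subterms. In $zM$
the argument is unaffected and is either undefined or in $X$. In $M\res z$
only the definedness of $z$ matters. No other term has $z$ as an immediate
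subterm.
\end{proof}

A formula \emph{detects singletons} in the variable $p_{o\alpha}$, in a given
model, if for some fixed values of its other free variables it is false when
$p$ is empty and true whenever $p$ is a singleton. Both $\Sigma^\alpha p$ and
$[\iota^\alpha p]\df$ do so.

\begin{theorem}[Gap Theorem]\label{thm:gap}
Let $\sB$ be a set of logical constants of finite height $h$. Let
$r(\alpha)=n$, where $n>h$ and $n\notin I$. Then no $(\sB\cup\sC)$-formula
whose free variables have rank at most $n+1$ detects singletons in
$p_{o\alpha}$ in $\sS_\omega$.
\end{theorem}

\begin{proof}
Let $\sB^+$ consist of $\sB$ and the logical constants occurring in the core.
The added equality constants have indices of rank at most $1$, and the added
iota constants have indices of rank at most $0$. By (H1), every equality
index in $\sB^+$ has rank at most $h+1\le n$.

Suppose the theorem fails. By the Normal Form Lemma, some normal formula $N$,
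with indices permitted by $\sB^+$ and free variables of rank at most $n+1$,
detects singletons in $\sS_\omega$. Choose such an $N$ with as few
occurrences of descriptions as possible.

We claim that no description in $N$ has rank above $n$. Otherwise let
$m\ge n+1$ be the greatest rank of a description, and choose $\I zM$ of rank
$m$ such that $M$ contains no description of rank $m$. Now $m\in I$, and $m$
is not reached. By (H4), $z$ has a type $\gamma\beta$ with $r(\beta)=m-1$. By
(H3), $m-1\notin I$, so every description in $M$ has rank at most $m-2$.

Part~1 of the Locality Lemma, applied to $N$, shows that the free variables
of $M$ have rank at most $m$ and that its $\lambda$-bound variables have rank
at most $m-2$. Part~2 therefore applies to $M$, with $\kappa=\beth_{m-2}$ and
$|\sD_\beta|=\beth_{m-1}$. In a standard model a function can be altered at
any given argument, by switching either its truth value or its definedness
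there. So if one value of $z$ satisfies $M$, a second value does too. Thus
$\I zM$ is undefined in $\sS_\omega$ under every assignment.

Let $U=[\I zM]N_1\cdots N_j$ be the largest neutral term with this occurrence
as its head. It behaves as $\bot$ in $\sS_\omega$. If $U$ is the guard of a
term $M'\res U$, replace that term by $\bot$. Otherwise replace $U$ by
$\bot$. The result is normal, still detects singletons, and has fewer
descriptions. This contradiction proves the claim.

Since $n\ge1$ and $n\notin I$, all descriptions in $N$ have rank at most
$n-1$. Apply the Locality Lemma to $N$ with $m=n+1$, $z=p$, and
$\kappa=\beth_{n-1}$, taking $\varphi(p)$ empty and giving the other free
variables their fixed values. It shows that $N$ is false for some singleton
$\{b\}$, a contradiction.
\end{proof}

\begin{note}[Other Primitives]
The other free variables in the Gap Theorem may have arbitrary values. Taking
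$\sB$ empty, we see that no family of constants of bounded rank, however it
is interpreted in $\sS_\omega$, defines all the quantifiers. So a finite list
of primitives cannot be achieved by inventing new constants either.\noteend
\end{note}

\section{The Classification Theorems}\label{sec:bases}

\begin{theorem}[Height Theorem]\label{thm:height}
Let $\sB$ be a set of logical constants of height $h$, and let $\alpha$ be a
type. Over $\sP$:
\begin{enumerate}
\item $\sB\cup\sC$ defines $\Sigma^\alpha$ iff $r(\alpha)\le h$.
\item $\sB\cup\sC$ defines $\Q^\alpha$ iff $r(\alpha)\le h+1$.
\item For $\alpha\neq o$, $\sB\cup\sC$ defines $\iota^\alpha$ if
$r(\alpha)\le h$, and does not if $r(\alpha)>h$ and $r(\alpha)\notin I$.
\end{enumerate}
If $\alpha$ and all indices in $\sB$ are pure, the same holds without $\sP$.
\end{theorem}

\begin{proof}
The core contains $\Sigma^{\tau_0}$. The positive statements therefore follow
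from Proposition~\ref{prop:reached}, the Retraction Lemma, and part~3 of the
Transfer Lemma.

For the negative statements $h$ is finite, and it suffices to argue over
$\sP$. Expand $\sS_\omega$ to a model of $\sP$, and regard the three
nonlogical constants as variables of rank at most $1$. The negative half of
part~3 is then immediate from the Gap Theorem.

Next, $h+1\notin I$. For suppose $h+1\in I$. Since $h+1$ is not reached, (H2)
and (H3) give $h\ge1$, $h+1\notin E$, and $h\notin I$. But then $h$ is not
reached, contrary to the definition of height. The Gap Theorem now shows that
$\Sigma^{\tau_{h+1}}$ is not definable. By the Retraction and Transfer Lemmas,
it would be definable from $\Sigma^\alpha$ if $r(\alpha)\ge h+1$ and from
$\Q^\alpha$ if $r(\alpha)\ge h+2$.
\end{proof}

\begin{corollary}\label{cor:infinite}
Every basis has infinite height. Over $\sP$, $\sB\cup\sC$ defines all logical
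constants iff $\sB$ has infinite height.
\end{corollary}

\begin{note}[Order of Arguments]
Let $n\ge2$. The types $(o\tau_{n-1})o$ and $(oo)\tau_{n-1}$ take the same two
arguments in opposite orders. The iota constant at the first has height $n$,
while the one at the second has height $0$. Partiality causes the difference.
At the first type the empty function can be recognized by two definedness
tests.\noteend
\end{note}

Without $\sP$, infinite height is not sufficient for arbitrary indices.

\begin{proposition}\label{prop:pairing}
The set
$\sB=\{\iota^{\tau_n},\ \iota^{o(\tau_n\tau_{n-1})}\mid n=3,6,9,\dots\}$ has
infinite height, but $\sB\cup\sC$ does not define $\Sigma^{\tau_1}$.
\end{proposition}

\begin{proof}
Here $I=\{3,4,6,7,\dots\}$, so the height is infinite by (H3). Suppose
$\Sigma^{\tau_1}p$ is equivalent to a normal formula $N$ with permitted
indices, with $\ell$ nodes, and with only $p$ free. Its equations have indices
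of rank at most $1$. We repeat the proof of the Gap Theorem in $\sS_k$ for a
large finite $k$. The replacements in that proof never increase $\ell$ or
introduce variables, so $k$ can be chosen in advance.

Let $\exp_0(x)=x$, $\exp_{j+1}(x)=2^{\exp_j(x)}$, and
$t_j=|\sD_{\tau_j}|=\exp_j(k)$. By induction on types, a fixed type of rank at
most $j$, where $j\ge0$, has at most $\exp_j(k^c)$ members for some constant
$c$. Any fixed power of this bound is $o(t_{j+1})$ as $k\to\infty$.

Consider an innermost description of greatest rank $m\ge3$, with index
$o\beta$. If $m=n$ is a multiple of $3$, the variables bound in its body have
rank at most $n-2$, while $|\sD_\beta|=t_{n-1}$. If $m=n+1$, they have type
$\tau_n$ or rank at most $n-1$, so we can take $\kappa=t_n$, while
$|\sD_\beta|\ge t_n^{\,t_{n-1}}$. In both cases
$\ell\kappa^\ell<|\sD_\beta|$ for large $k$. By the Locality Lemma the
description is always undefined in $\sS_k$, and we remove it as before.

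Eventually all descriptions have rank at most $0$. Apply the Locality Lemma
with $m=2$ and $z=p$. Now $\kappa$ is polynomial in $k$ and
$|\sD_{\tau_1}|=2^k$, so the formula has the same value at the empty set and
at some singleton. This is a contradiction.
\end{proof}

We now classify two families of bases without assuming the core or pairing.
Read a type $\alpha\beta$ as the implication from $\beta$ to $\alpha$. Let
$v_1$ be the Boolean valuation that makes $o$ true and $\imath$ false, and let
$v_2$ be the opposite valuation. We use the familiar consequence of the
propositions-as-types correspondence that, if all members of $\sB$ have types
true under a valuation, then so does every closed $\sB$-wff.

\begin{theorem}[Bases with Equality]\label{thm:equality}
Let $\Gamma$ be a set of types other than $o$. The equality constants together
with $\{\iota^\alpha\mid\alpha\in\Gamma\}$ form a basis iff $\Gamma$ contains
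a function type and a type that is false under $v_1$. In particular,
$\Gamma=\{\imath o\}$ gives a basis and $\Gamma=\{\imath\}$ does not.
\end{theorem}

\begin{proof}
Truth of types refers to $v_1$.

($\Leftarrow$): Every true type $\beta$ has a closed wff $C_\beta$, built from
$T$ alone, that is always defined. Write $\beta=t\beta_k\cdots\beta_1$ with
$t\in\{o,\imath\}$ and $k\ge0$. If $t=o$, take
$\lambda y_1\cdots\lambda y_kT$. If $t=\imath$, some $\beta_i$ is false, and
so is $\imath\delta_l\cdots\delta_1$ with every $\delta_j$ true. By induction,
take $\lambda y_1\cdots\lambda y_k[y_iC_{\delta_1}\cdots C_{\delta_l}]$.

Let $\alpha=\imath\beta_k\cdots\beta_1\in\Gamma$ be false, so that every
$\beta_i$ is true. Then
\[
\iota^\imath\equiv\lambda p\big[[\I f_\alpha\exists x[px\wedge
f=\lambda y_1\cdots\lambda y_kx]]\,C_{\beta_1}\cdots C_{\beta_k}\big].
\]
Let $\gamma\in\Gamma$ be a function type. It has a closed abstraction $D$ of
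the form $\lambda y_1\cdots\lambda y_l\bot_t$ with $t\in\{o,\imath\}$, and
\begin{equation}\label{eq:guard}
\G\equiv\lambda x_o[[\lambda y_oy]\res\I f_\gamma[x\wedge f=D]].
\end{equation}
So the core is definable, and Corollary~\ref{cor:iota} gives every iota
constant.

($\Rightarrow$): The type of $\Q^\alpha$ is true, and the type of
$\iota^\alpha$ has the same truth value as $\alpha$. Since $\iota^\imath$ is
definable, $\Gamma$ contains a false type.

Suppose $\Gamma$ contains no function type. Then $\G x_o$ is equivalent to a
normal term $N$ of type $oo$ with at most $x$ free, all of whose descriptions
have index $\imath$. A neutral term with these restrictions on its variables
and descriptions is either $x$ or some $\I y_\imath M$. The latter is always
undefined in $\sS_2$, because its value would be fixed by the automorphism
that exchanges the two individuals. Thus $N$ is an abstraction, or $\bot$, or
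has the form $M'\res\I y_\imath M$. In each case its definedness in $\sS_2$ is
independent of $x$, unlike that of $\G x$.
\end{proof}

\begin{note}[Iota Constants]
The premise of Note~1 in~\cite{Farmer08} thus holds in a strong form: no
scheme at all defines every iota constant from $\iota^\imath$ and the
equality constants. Its conclusion does not follow, since $\iota^{\imath o}$
can take the place of $\iota^\imath$. If the language has an individual
constant $\mathsf{a}$, even $\iota^\imath$ suffices,
because~\eqref{eq:guard} holds with $\gamma=\imath$ and
$D=\mathsf{a}$.\noteend
\end{note}

\begin{theorem}[Pure Bases]\label{thm:pure}
Let $E$ and $I$ be sets of natural numbers. The set
$\sB=\{\Q^{\tau_n}\mid n\in E\}\cup\{\iota^{\tau_n}\mid n\in I\}$ is a basis
iff all of the following hold:
\begin{enumerate}
\item $I$ contains $0$ and a positive number.
\item $E$ contains an even number or $I$ contains an odd number.
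\item $E$ is infinite or $I$ contains infinitely many pairs of consecutive
numbers.
\end{enumerate}
\end{theorem}

\begin{proof}
($\Rightarrow$): Condition~1 follows from Theorem~\ref{thm:equality}, as
$\tau_0$ is the only pure type false under $v_1$. Condition~3 follows from
Corollary~\ref{cor:infinite}. Under $v_2$, $\tau_n$ is true iff $n$ is even.
So the type of $\Q^{\tau_n}$ is true for odd $n$, and the type of
$\iota^{\tau_n}$ is true for even $n$. If condition~2 failed, there would be
no closed $\sB$-formula.

($\Leftarrow$): The height is infinite. It suffices to define the core. The
Height Theorem then gives every $\Sigma^{\tau_n}$, and part~2 of the
Retraction Lemma with part~3 of the Transfer Lemma gives every logical
constant.

By condition~3 and the Description Theorem, $\sB$ defines $\Q^{\tau_n}$ for
infinitely many $n$. Fix such an $n\ge3$. The map $x\mapsto\lambda q[qx]$ is
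an injection of $\sD_{\tau_j}$ into $\sD_{\tau_{j+2}}$, so $\Q^{\tau_{j+2}}$
defines $\Q^{\tau_j}$. Also
$\Q^o\equiv\lambda x\lambda y\,\Q^{\tau_n}[\lambda ux][\lambda uy]$.

\emph{Connectives.} Starting from $A_2=\lambda q[q[\iota^\imath q]]$ and
applying the injection, we get closed $\sB$-wffs $A_j$ of type $\tau_j$ for
all even $j\ge2$. By condition~2, some formula of one of the forms
\[
A_2[\lambda x_\imath[x=x]],\qquad A_j=A_j,\qquad A_j[\iota^{\tau_{j-1}}A_j]
\]
is a closed $\sB$-formula $C$. Then $T\equiv\Q^oCC$. For a positive $j\in I$
we have $F\equiv T\res\I u_{\tau_j}T$, because $\sD_{\tau_j}$ has at least two
members. Negation is $\Q^oF$. For truth values $x,y$ put
\[
\langle x,y\rangle=\lambda w_{\tau_{n-1}}[x=w[\lambda v_{\tau_{n-3}}y]].
\]
If $\langle x,y\rangle=\langle T,T\rangle$, taking $w$ to be the full set
shows that $x$ is true. Taking $w=\{\lambda vT\}$ then shows that $y$ is true.
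So $x\wedge y\equiv\Q^{\tau_n}\langle x,y\rangle\langle T,T\rangle$.

\emph{The rest of the core.} Some $\Q^{\tau_j}$ with $j$ even is definable.
Otherwise all those with $j$ odd are definable, and condition~2 gives an odd
$j\in I$. Formula~\eqref{eq:exists} with $\delta=\tau_j$ uses only the
connectives, $\iota^{\tau_j}$, and $\Q^{\tau_j}$. It yields $\Sigma^{\tau_j}$
and hence $\Q^{\tau_{j+1}}$, a contradiction.

It follows that $\Q^\imath$ is definable. The witnesses of
$\tau_j\lhd\tau_{j+1}$ use only $\Q^\imath$ and $\iota^\imath$, so every
$\Q^{\tau_j}$ is definable. This gives $\Sigma^\imath$. Finally,
\eqref{eq:guard} gives $\G$, with $\gamma=\tau_j$ for a positive $j\in I$.
\end{proof}

Our last theorem applies to all bases.

\begin{theorem}[Redundancy Theorem]\label{thm:redundancy}
Every basis $\sB$ is infinite and has a finite subset $\sB_0$ such that
deleting any finitely many members of $\sB\setminus\sB_0$ leaves a basis. In
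particular, no basis is minimal.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:infinite}, the indices in $\sB$ have unbounded rank. Let
$\sB_0$ be a finite subset that defines the core, and let $\sB'$ result from
deleting finitely many other constants. By the Retraction and Transfer Lemmas
there is a $k$ such that $\sC\cup\{\Sigma^{\tau_k}\}$ defines all the deleted
constants. It suffices to show that $\sB'\cup\sC$ defines $\Sigma^{\tau_k}$.

This is clear if $\Q^\alpha\in\sB'$ for some $\alpha$ with $r(\alpha)>k$.
Otherwise the iota constants of $\sB'$ have indices of unbounded rank. Choose
$\iota^\delta\in\sB'$ with $r(\delta)\ge k$. By parts 1 and~2 of the
Retraction Lemma, we can then choose $\iota^\alpha\in\sB'$ with
$o\delta\lhd\alpha$, witnessed by $e,d$.

The set $\sB'\cup\sC\cup\{\Z^\delta\}$ defines $\Sigma^\delta$, hence
$\Sigma^{\tau_k}$, and hence all of $\sB$. Since $\sB$ is a basis, it defines
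$\Q^\alpha$. By the Bootstrap Lemma with $W=e\Z^\delta$ and $S=d$, the set
$\sB'\cup\sC$ already defines $\Z^\delta$. It therefore defines
$\Sigma^{\tau_k}$.
\end{proof}

\begin{note}[Proof Systems]
Let $\sB$ be a basis. In every axiom and rule instance of {\qu}, replace the
logical constants outside $\sB$ by their definitions. The replacement
preserves values, and it turns a proof of a $\sB$-formula into a proof of the
same formula. By Farmer's theorems, the resulting system is sound and complete
for $\sB$-formulas with respect to the general models of {\qu}. In particular,
{\qu} has a complete formulation whose only logical constants are iota
constants.\noteend
\end{note}

\section{Conclusion}\label{sec:conclusion}

Undefinedness does not force Church's type theory to have more primitives.
{\qu} can be based, like {\qz}, on equality and one iota constant. It can also
be based on definite description alone, because the failure of a description
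to denote can be observed inside the logic.

The Gap Theorem limits both reductions. A basis must contain equality
constants of unbounded rank, or iota constants at infinitely many pairs of
consecutive ranks, or iota constants at steep types of unbounded rank. Given
the core and the pairing theory, each of these alternatives is also
sufficient. No basis is minimal.

We have not classified the bases with arbitrary indices in the absence of
pairing. Proposition~\ref{prop:pairing} shows that such a classification must
take into account the sizes of the domains in finite models, which rank alone
does not record.

\begin{thebibliography}{99}

\bibitem{Andrews72}
P.~B. Andrews. General models, descriptions, and choice in type theory.
\emph{Journal of Symbolic Logic}, 37:385--394, 1972.

\bibitem{Andrews02}
P.~B. Andrews. \emph{An Introduction to Mathematical Logic and Type Theory: To
Truth through Proof}. Kluwer, second edition, 2002.

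\bibitem{Brown04}
C.~E. Brown. \emph{Set Comprehension in Church's Type Theory}. PhD thesis,
Carnegie Mellon University, 2004.

\bibitem{Church40}
A.~Church. A formulation of the simple theory of types. \emph{Journal of
Symbolic Logic}, 5:56--68, 1940.

\bibitem{Farmer08}
W.~M. Farmer. Andrews' type theory with undefinedness. In \emph{Reasoning in
Simple Type Theory: Festschrift in Honor of Peter B. Andrews on his 70th
Birthday}, pages 223--242. College Publications, 2008. Revised version,
arXiv:1406.7492, 2014.

\bibitem{Farmer14}
W.~M. Farmer. Simple type theory with undefinedness, quotation, and
evaluation. arXiv:1406.6706, 2014; revised 2016.

\bibitem{Fuenmayor26}
D.~Fuenmayor. Discernment is all you need. arXiv:2602.20038, 2026.

\bibitem{Henkin63}
L.~Henkin. A theory of propositional types. \emph{Fundamenta Mathematicae},
52:323--344, 1963.

\bibitem{HilbertBernays39}
D.~Hilbert and P.~Bernays. \emph{Grundlagen der Mathematik}, volume~2.
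Springer, 1939.

\bibitem{Kleene59}
S.~C. Kleene. Recursive functionals and quantifiers of finite types~I.
\emph{Transactions of the American Mathematical Society}, 91:1--52, 1959.

\bibitem{Longley16}
J.~Longley. The recursion hierarchy for PCF is strict. arXiv:1607.04611, 2016.

\bibitem{Moggi88}
E.~Moggi. \emph{The Partial Lambda-Calculus}. PhD thesis, University of
Edinburgh, 1988.

\bibitem{Watkins02}
K.~Watkins, I.~Cervesato, F.~Pfenning, and D.~Walker. A concurrent logical
framework~I: Judgments and properties. Technical Report CMU-CS-02-101,
Carnegie Mellon University, 2002.

\end{thebibliography}

\end{document}
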